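# On Generalization of Robustness Certificates from Frozen Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear head on a frozen representation is robust at an input whenever its normalized margin exceeds the adversarial sensitivity of the representation there. We ask whether this certificate can overfit. If it holds on the training points, must the head be robust on new points, however wide the representation is? We answer this for every data distribution on $\mathbb{R}^d$ and every attack norm. Once the number of labels $n$ exceeds order $d\log d$, the worst-case overfitting equals, up to a small error, the largest mass that can be split into well-separated clusters of mass about $1/n$. If little mass can be split into clusters of mass $1/K$, then $O(K+d\log K)$ labels suffice, and this order is optimal. No bound on the width, the feature norms or the Lipschitz constant is needed. As a consequence, we exhibit tasks that a linear probe solves with robust accuracy near one, but that no frozen representation can certify above chance.

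## 1 Introduction

A pretrained model is often adapted by freezing its representation and fitting a linear head to a small labeled sample. This procedure can preserve much of the adversarial robustness acquired in pretraining [2, 3].

Nern, Raj, Georgi and Sharma [1] explain this through the *adversarial sensitivity* (AS) of the representation, the largest displacement that an attack can cause in feature space. They show that a prediction is robust if its normalized margin exceeds the sensitivity at that input. This criterion places no restriction on the representation. It is also conservative: in one of their experiments it holds on 13.4% of the images, while robust accuracy is 42.2%.

Their analysis concerns a fixed head. We ask what happens when the head is fitted to the same points on which the criterion is checked. A sufficiently wide representation can fit any labels robustly, so robust training accuracy alone says nothing about new data. **Can the certified proportion overfit in the same way?**

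One representation clearly lets it overfit. If the data falls into many small clusters that no attack can bridge, the one-hot encoding of the cluster has zero sensitivity, and a head can memorize one label per cluster. We prove that with more than order $d\log d$ labels, no representation overfits substantially more than such a lookup table. Our contributions are as follows:

- In Theorem 1, we prove a task-independent bound. Outside the mass that can be split into small clusters, every representation lies close to a few centers, where closeness is measured in units of its own sensitivity.
- In Theorem 2, we deduce a robust generalization bound that is uniform over linear heads and does not depend on the representation.
- In Theorem 3, we give a matching lower bound for every distribution, and we show that the label complexity $K+d\log K$ is optimal.
- In Theorem 4, we show that no choice of pretrained representation closes the gap between certified and robust accuracy in general.

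## 2 Related Work

**Transfer Learning & Robustness:** Robustness transfer is studied empirically in [2, 3] and for a sparse coding model in [4]. The sensitivity and the criterion that we analyze are those of [1]. Göring et al. [5] give data-dependent generalization bounds for nearest-neighbor decoders on frozen features.

**Robustness & Generalization:** Parameter counting gives bounds that grow with the width. Margin bounds [6], including robust and sensitivity-adjusted versions [7, 8], require control of feature or weight norms. Metric bounds [9, 10] avoid both, but pay for a covering number that is exponential in the dimension. Bounds based on isoperimetry [11, 12] depend on the size of the model class. Expansion assumptions on the data have been used to analyze particular training objectives [13, 14].

If the data satisfies a Poincaré inequality and the representation is globally Lipschitz, a variance estimate and a margin bound give a label complexity linear in $d$. We regard this special case as folklore. Our results need neither assumption, use the pointwise sensitivity, and identify the condition on the data that is necessary as well as sufficient. We know of no earlier characterization of this kind.

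**Partitioning:** Our tools come from graph partitioning. Rounding by Gaussian thresholds goes back to Karger, Motwani and Sudan [15], and we use it in the form known from spherical hashing [16]. The loss of the square root of the logarithm of the degree is familiar from vertex expansion [17]. Theorem 1 is close in spirit to higher-order Cheeger inequalities [18, 19] and to small-set vertex expansion [20]. In contrast to those results, it must retain almost all of the relevant mass, on a graph of infinite degree, with a scale that varies from point to point. The centers are a density net [21], and Lemma 2 follows the idea of Maurer's chain rule [22].

## 3 Sensitivity Bound

Let $P$ be a probability distribution on $\mathbb{R}^d$. Fix any norm $\|\cdot\|$ and an attack radius $\epsilon>0$. A representation is a Borel map $g:\mathbb{R}^d\to\mathbb{R}^r$ of arbitrary width $r$. Its sensitivity at $x$ is
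$$a(x):=\sup_{\|\delta\|<\epsilon}\|g(x+\delta)-g(x)\|_2 .$$
The AS score of [1] is the average of $a$.

We assume that $a$ is finite and Borel, which holds if $g$ is continuous or takes finitely many values. Theorems 1 and 2 remain valid if $a$ is replaced by any finite Borel upper bound, such as the output of a verifier. Throughout, $C$ denotes a universal constant whose value may change.

One property of the data will determine our results.

**Definition 1.** A *separated clustering* is a finite family of Borel sets $A_k\subset\mathbb{R}^d$ such that points of different sets are at distance at least $2\epsilon$. For $K\ge1$, the *fragmentation* of $P$ is
$$\mathrm{Frag}(K):=\sup\Big\{\sum_k P(A_k)\ :\ (A_k)\text{ is a separated clustering with all }P(A_k)\le 1/K\Big\}.$$

The open $\epsilon$-neighborhoods of the clusters are disjoint, so the cluster of a point can be recovered after any attack. Fragmentation involves neither a representation nor labels.

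**Theorem 1.** *Let $K\ge1$, $\eta\in(0,1/2]$ and $D:=C\eta^{-1}\sqrt{d\log(K/\eta)}$. For every representation $g$ there are centers $z_1,\dots,z_m\in\mathbb{R}^r$, with $m\le 2K$, such that*
$$P\Big\{x:\ \min_k\|g(x)-z_k\|_2> D\,a(x)\Big\}\ \le\ \frac{\mathrm{Frag}(K)}{1-\eta}.$$

The proof is in Appx. A.1.

**Proof sketch:** Around each feature vector, take the smallest ball of mass $1/(2K)$. If its radius is at most about $D\,a(x)$, then $g(x)$ is close to one of $2K$ greedily chosen centers. We color the remaining points by thresholding Gaussian processes whose local bandwidth is this radius. Most color classes have small mass. After discretizing the input, a point has at most $7^d$ relevant neighbors, and usually all of them share its color. Most remaining points therefore form a separated clustering.

**Intuition:** Theorem 1 is a lower bound on sensitivity. A representation that spreads the data over more than $2K$ small regions must be sensitive, unless the data itself falls apart.

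### 3.1 Example Distributions

*Small covering number.* If $M$ sets of diameter less than $2\epsilon$ cover the support, at most $M$ clusters have positive mass. Hence $\mathrm{Frag}(K)\le M/K$.

*Mixtures.* Write $A^\epsilon$ for the open $\epsilon$-neighborhood of $A$. Let $P=\sum_{j=1}^k\pi_jP_j$, and suppose that $P_j(A)\ge1/2$ implies $P_j(A^\epsilon)\ge1-\beta$. For example, $\beta=e^{-\epsilon^2/2\sigma^2}$ works for $\sigma$-Lipschitz images of a standard Gaussian. Then
$$\mathrm{Frag}(K)\le 2\beta+k/K. \tag{1}$$
To see this, fix $j$ and greedily split the clusters into two groups whose $P_j$-masses differ by at most $1/(K\pi_j)$. One group has a neighborhood of mass at most $1/2$. Applying the assumption to the complement of this neighborhood shows that the group has mass at most $\beta$. Averaging over $j$ gives (1).

*Gaussian data.* Let $P=N(0,I_d)$ with the Euclidean norm, and let $\bar\Phi$ be the standard Gaussian tail. We repeatedly use that
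$$e^{t^2/2}\,\bar\Phi(t)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-ts-s^2/2}\,ds\quad\text{is decreasing in }t. \tag{2}$$
If $P(A)=\bar\Phi(t)$, Gaussian isoperimetry [23] gives $P(A^\epsilon)\ge\bar\Phi(t-\epsilon)$. By (2), this is at least $e^{\epsilon t-\epsilon^2/2}P(A)$. Summing over disjoint neighborhoods gives, for $K>1$,
$$\mathrm{Frag}(K)\le e^{\epsilon^2/2-\epsilon t_K},\qquad t_K:=\bar\Phi^{-1}(1/K). \tag{3}$$
Here $t_K\sim\sqrt{2\log K}$ as $K\to\infty$. Neither (1) nor (3) depends on $d$.

## 4 Generalization of the Classification Criterion

Now let each input $x\sim P$ have a label $y\in\{1,\dots,c\}$, with an arbitrary conditional distribution. For a head $W\in\mathbb{R}^{c\times r}$, the normalized margin is
$$M_W(x,y):=\min_{j\ne y}\frac{\langle W_y-W_j,\ g(x)\rangle}{\|W_y-W_j\|_2},$$
where $0/0:=0$. The certified accuracy at level $\lambda\ge0$ is
$$\mathrm{Cert}_\lambda(W):=\Pr\big[M_W(x,y)>\lambda\,a(x)\big].$$
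We write $\widehat{\mathrm{Cert}}_\lambda(W)$ for the corresponding proportion among $n$ independent labeled examples. The representation is fixed before these are drawn.

Level 0 is clean accuracy, with ties counted as errors. Level 1 requires a correct prediction that satisfies the criterion of [1, Thm. 2] strictly. Let $\mathrm{RAcc}(W)$ be the probability that $M_W(x+\delta,y)>0$ for all $\|\delta\|<\epsilon$. As in [1], the Cauchy–Schwarz inequality gives
$$\mathrm{Cert}_1(W)\le\mathrm{RAcc}(W)\le\mathrm{Cert}_0(W). \tag{4}$$

**Theorem 2.** *Let $K$, $\eta$ and $D$ be as in Theorem 1, and let $\lambda\ge0$ and $\gamma>0$. For every representation and every label distribution,*
$$\mathbb{E}\sup_W\Big[\widehat{\mathrm{Cert}}_{\lambda+\gamma}(W)-\mathrm{Cert}_\lambda(W)\Big]\ \le\ \frac{\mathrm{Frag}(K)}{1-\eta}+C\,c^{3/2}\,\frac{\sqrt K+D/\gamma}{\sqrt n}.$$
*With probability at least $1-\rho$, the supremum exceeds this bound by at most $\sqrt{\log(1/\rho)/(2n)}$.*

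The proof is in Appx. A.2. For two classes and $K\ge2$, take $\lambda=\gamma=1$ and $\eta=1/2$. Then with probability at least $1-\rho$, every head satisfies
$$\mathrm{RAcc}(W)\ \ge\ \widehat{\mathrm{Cert}}_2(W)-2\,\mathrm{Frag}(K)-C\sqrt{\frac{K+d\log K+\log(1/\rho)}{n}}. \tag{5}$$

**Proof sketch:** By Theorem 1, most feature vectors are a center plus a residual of length at most $D\,a(x)$. After division by $a(x)$, a head acts through one free offset per center and a unit linear functional on vectors of length at most $D$. A chaining argument shows that these two complexities add.

**Intuition:** The criterion charges a head for its entire Euclidean norm at every input. Memorizing many unrelated labels requires a large norm, which destroys the certificates unless the features are far apart relative to their sensitivity. By Theorem 1, this requires fragmented data. For mixtures with small $\beta$, (1) and (5) show that $O(k+d\log(2k))$ labels give a small constant gap.

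## 5 Tightness of the Theory

Define the worst-case overfitting of the certificate on $P$ by
$$\Gamma_n:=\sup\ \mathbb{E}\sup_W\Big[\widehat{\mathrm{Cert}}_2(W)-\mathrm{RAcc}(W)\Big].$$
The outer supremum is over all widths, all representations and all binary label distributions.

**Theorem 3.**

1. *For every $P$, every norm, every $\epsilon>0$, every $\eta\in(0,1/2]$ and every $n\ge C\eta^{-4}d\log(d/\eta)$,*
$$\mathrm{Frag}(n/\eta)-\eta\ \le\ \Gamma_n\ \le\ \mathrm{Frag}(\eta^2n/C)+\eta .$$
*The lower bound holds for all $n$ and uses only one-hot representations.*
2. *For all $d\ge1$ and $K\ge C$, there are a distribution on Euclidean $\mathbb{R}^d$ and a radius $\epsilon$ such that $\mathrm{Frag}(K)\le0.01$, but $\Gamma_n\ge0.4$ for all $n\le(K+d\log K)/C$.*

The proof is in Appx. A.3.

**Proof sketch:** The upper bound is Theorem 2. A lookup table gives the lower bound in part 1 and the term $K$ in part 2. For the term $d\log K$, we take Gaussian data with $\epsilon$ of order $1/\sqrt{\log K}$. Quadratic features then certify order $d/\epsilon^2$ random labels.

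**Intuition:** A smooth representation can memorize order $d\log K$ labels with certificates on data that does not fragment. Beyond that, the memorization must come from clusters.

The factor $\sqrt{d\log K}$ in Theorem 1 is also optimal, for $C\le K\le e^{d/8}$. Take Gaussian data, $g(x)=x$ and $\epsilon=5/t_K$, so that $a\equiv\epsilon$ and $\mathrm{Frag}(K)\le0.01$. Every ball of radius $\sqrt d/2$ has Gaussian mass at most $e^{-d/4}$. Hence for any $2K$ centers, most points are farther than $\sqrt d/2=(t_K\sqrt d/10)\,a(x)$ from all of them.

## 6 Can Better Pretraining Close the Gap?

The gap between certified and robust accuracy observed in [1] might be a defect of the particular encoders used there. We show that such a gap can be unavoidable.

Let $s(x)\in[-1,1]^d$ be $x$ with each coordinate clipped to $[-1,1]$. Define the quadratic representation
$$q(x):=\big(s_i(x)s_j(x)\big)_{i<j}.$$
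A standard Gaussian vector $w$ defines a random downstream task $y_w(x):=\mathrm{sign}\langle w,q(x)\rangle$.

**Theorem 4.** *Let $P=N(0,I_d)$ with the Euclidean norm. Let $d\to\infty$, $\epsilon\to0$ and $\epsilon\sqrt{\log d}\to\infty$.*

1. *On the representation $q$, the head $w$ has expected robust accuracy $1-o(1)$ for the task $y_w$.*
2. *Uniformly over all representations $g$ of any width chosen before $w$, the certified accuracy for the task $y_w$ satisfies*
$$\mathbb{E}_w\sup_W\mathrm{Cert}_1(W)\le\tfrac12+o(1).$$

The proof is in Appx. A.4.

**Proof sketch:** By Theorem 2, any certified accuracy can be matched in clean accuracy by a learner with $d^{3/2}$ labels. The task has order $d^2$ independent parameters, so no such learner beats chance.

**Intuition:** A frozen representation can only certify tasks that it makes easy to learn. Robustly solvable tasks need not be easy to learn.

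## 7 Discussion

**Significance:** The conservativeness of the criterion is what makes it generalize. Exact robustness on the training set has no comparable guarantee. Take Gaussian data with $\epsilon\le\sqrt d/4$ and all labels positive. Let $g$ be the one-hot encoding of a partition of a large ball into cells of diameter at most $\epsilon$. Consider the head that is positive exactly on the cells meeting the attack ball of a training point. With high probability it is robust on the whole sample, yet its test accuracy is at most $ne^{-d/4}$. For fixed $\epsilon$, uniform generalization thus needs exponentially many labels, whereas (3) and (5) need $O(d)$ at any fixed accuracy.

**Comparison of the theorems:** Theorem 1 constrains the representation without reference to a task. Theorems 2 and 3 determine the statistical effect of this constraint, and Theorem 4 shows its cost in expressiveness.

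**Clarification:** The results are theoretical and the constants are not optimized. Optimality in Theorem 3 concerns two classes and constant accuracy. We do not claim it for the dependence on $c$, $\gamma$ or $\eta$. We have not estimated the fragmentation of natural images. If it is large, Theorem 3 rules out a guarantee of this form that ignores the representation.

For encoders with $r<d$, parameter counting is already smaller than our bound. However, $d$ enters the upper bounds only through one packing estimate. If every ball of radius $3\epsilon$ contains at most $7^{d_0}$ points of any $\epsilon$-separated subset of the support, with $d_0\ge1$, the same proofs run on the support and give $d_0$ in place of $d$. Finally, the representation must be independent of the labeled sample, so finetuning is not covered.

## 8 Conclusion

We characterized, for every data distribution, how much the sensitivity certificate for linear probes can overfit. Beyond order $d\log d$ labels, the worst case is a lookup table on separated clusters. On data that does not fragment, the certificate therefore generalizes at any width, and for the same reason it cannot certify all robustly solvable tasks.

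## A Proofs and Auxiliary Results

Three lemmas precede the proofs of the theorems.

**Lemma 1.** *Let $G_1,G_2,\dots$ be independent copies of a centered Gaussian process $G$ on a countable set, with covariance $\kappa$ and $\kappa(z,z)=1$. Let $\tau\ge1$, and color each $z$ with the least $j$ such that $G_j(z)\ge\tau$.*

1. *If $\kappa(z,z')\le1/\sqrt2$, then $z$ and $z'$ have the same color with probability at most $e^{-\tau^2/12}$.*
2. *Let $z_0\in S$, $|S|\le7^d$ and $0<\theta\le1/\tau$. Suppose that $\kappa(z_0,z)\ge1/(1+\theta^2)$ for all $z\in S$. Then $S$ receives more than one color with probability at most $2(e^{11\tau\theta\sqrt d}-1)$.*

*Proof.* 1. Consider the first index at which either point reaches $\tau$. The probability that both reach it at this index is at most $\Pr[G(z)+G(z')\ge2\tau]/\bar\Phi(\tau)$. The sum has variance at most $2+\sqrt2$, and $4/(2+\sqrt2)>7/6$. So the ratio is at most $\bar\Phi(\sqrt{7/6}\,\tau)/\bar\Phi(\tau)$, which is at most $e^{-\tau^2/12}$ by (2).

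2\. Put $\xi=G(z_0)$ and $\kappa_z=\kappa(z_0,z)$. Write $G(z)/\kappa_z=\xi+\zeta_z$. The Gaussian family $(\zeta_z)$ is independent of $\xi$, and $\mathrm{Var}\,\zeta_z=\kappa_z^{-2}-1\le3\theta^2$.

We have $G(z)\ge\tau$ exactly when $\xi\ge\tau/\kappa_z-\zeta_z$. All these thresholds lie within
$$Z:=\tau\theta^2+\max_{z\in S}|\zeta_z|$$
of $\tau$. Thus, if some but not all points of $S$ reach $\tau$, then $|\xi-\tau|\le Z$.

On this interval the Gaussian density $\varphi$ is at most $\varphi(\tau)e^{\tau Z}$. Also $\varphi(\tau)\le2\tau\bar\Phi(\tau)$ for $\tau\ge1$. Considering the first index at which some point of $S$ reaches $\tau$, the probability of more than one color is at most
$$\frac{\Pr[|\xi-\tau|\le Z]}{\bar\Phi(\tau)}\le4\,\mathbb{E}\big[\tau Ze^{\tau Z}\big]\le2\big(\mathbb{E}e^{2\tau Z}-1\big).$$
The last step uses $u\le\sinh u$ for $u\ge0$. With $p=\sqrt d/(\tau\theta)\ge1$, Jensen's inequality gives
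$$\mathbb{E}e^{2\tau Z}\le e^{2\tau^2\theta^2}\Big(\sum_{z\in S}\mathbb{E}e^{2p\tau|\zeta_z|}\Big)^{1/p}\le e^{2\tau^2\theta^2}(2\cdot7^d)^{1/p}e^{6p\tau^2\theta^2}\le e^{11\tau\theta\sqrt d}.\qquad\square$$

From now on, let $\psi(u):=\min\{1,\max\{0,u\}\}$, and let $\sigma_1,\sigma_2,\dots$ be independent uniform signs.

**Lemma 2.** *For $i=1,\dots,n$, let $k(i)\in\{1,\dots,m\}$, let $\ell_i:\mathbb{R}\to\mathbb{R}$ be nondecreasing, and let $u_i\in\mathbb{R}^r$ satisfy $\|u_i\|_2\le B$. Then*
$$\mathbb{E}\sup_{b\in\mathbb{R}^m,\ \|w\|_2\le1}\ \sum_{i=1}^n\sigma_i\,\psi\big(\ell_i(b_{k(i)})+\langle w,u_i\rangle\big)\le C(\sqrt m+B)\sqrt n .$$

*Proof.* Fix $v\in\mathbb{R}^n$ and real thresholds $\beta_i$. For each $k$, the sets $\{i:k(i)=k,\ \ell_i(b_k)>\beta_i\}$ are nested as $b_k$ varies. Doob's $L^2$ maximal inequality within each group, followed by Cauchy–Schwarz, gives
$$\mathbb{E}\sup_b\Big|\sum_i\sigma_iv_i\mathbf 1[\ell_i(b_{k(i)})>\beta_i]\Big|\le2\sqrt m\,\|v\|_2. \tag{6}$$

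For $t\in\mathbb{R}^n$, put $S(b,t)=\sum_i\sigma_i\psi(\ell_i(b_{k(i)})+t_i)$. For real $u$ and $v$,
$$\psi(u)=\int_0^1\mathbf 1[u>\theta]\,d\theta,\qquad \psi(u+v)-\psi(u)=v\int_0^1\big(\mathbf 1[u+\theta v>0]-\mathbf 1[u+\theta v>1]\big)\,d\theta .$$
Applying (6) under the integrals yields
$$\mathbb{E}\sup_bS(b,t)\le2\sqrt{mn},\qquad\mathbb{E}\sup_b\big(S(b,t)-S(b,t')\big)\le4\sqrt m\,\|t-t'\|_2 .$$
By McDiarmid's inequality, these suprema exceed their means by more than $\alpha\sqrt n$ and $\alpha\|t-t'\|_2$, respectively, with probability at most $e^{-\alpha^2/2}$ each.

Let $T=\{(\langle w,u_i\rangle)_i:\|w\|_2\le1\}$. For a standard Gaussian vector $\xi$, we have $\mathbb{E}\sup_{t\in T}\langle\xi,t\rangle\le B\sqrt n$. The majorizing measure theorem [24, Thm. 2.4.1] provides sets $T_s\subset T$ with $|T_s|\le2^{2^s}$ and
$$\sup_{t\in T}\sum_{s\ge0}2^{s/2}\,\mathrm{dist}(t,T_s)\le C\,\mathbb{E}\sup_{t\in T}\langle\xi,t\rangle\le CB\sqrt n .$$

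Let $s_0\ge0$ be the least integer with $2^{s_0}\ge m$, and let $\alpha\ge3$. Outside an event of probability at most $\sum_{s\ge s_0}2^{2^{s+1}}e^{-\alpha^22^{s-1}}\le2e^{-\alpha^2/4}$, both of the following hold for every $b$:

- $S(b,t)\le(2+\alpha)2^{s_0/2}\sqrt n$ for all $t\in T_{s_0}$.
- $S(b,t)-S(b,t')\le(4+\alpha)2^{s/2}\|t-t'\|_2$ for all $s>s_0$, $t\in T_s$ and $t'\in T_{s-1}$.

For $t\in T$, telescope along its nearest points in $T_{s_0},T_{s_0+1},\dots$, using that $S$ is continuous in $t$. This gives $S(b,t)\le C\alpha(\sqrt m+B)\sqrt n$ for all $b$ and $t$. Integrating the tail bound finishes the proof. $\square$

**Lemma 3.** *Let $x\sim N(0,I_d)$ and use the Euclidean attack norm. The representation $q$ satisfies $\|q(x)\|_2\le d$, $\mathbb{E}\,q(x)q(x)^\top\preceq I$ and $a(x)\le2\epsilon\sqrt d$. Moreover, $\Pr[\|q(x)\|_2\ge d/3]\to1$ as $d\to\infty$.*

*Proof.* The coordinates $s_i$ are independent, symmetric and bounded by 1, which gives the first two claims. The third holds because clipping is 1-Lipschitz and $\|ss^\top-s's'^\top\|_F\le2\sqrt d\,\|s-s'\|_2$.

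Finally, $\mathbb{E}s_i^2=1-2\varphi(1)>1/2$. Hence $\|s\|_2^2\ge d/2$ with probability tending to one. In that case $\|q\|_2^2\ge(\|s\|_2^4-d)/2\ge d^2/9$ for $d\ge36$. $\square$

### A.1 Proof of Theorem 1

Set
$$\mu=\frac1{2K},\qquad\tau=\sqrt{12\log(4K/\eta)},\qquad\theta=\frac{\eta}{50\,\tau\sqrt d},\qquad D_0=2+\frac4\theta .$$
We choose the constant in $D$ so that $D\ge2D_0+1$.

*Step 1: Discretization.* Take a maximal subset of $\mathbb{R}^d$ with pairwise distances at least $\epsilon$, and enumerate it. Let $\pi(x)$ be its first point at distance less than $\epsilon$ from $x$. The Borel map $h=g\circ\pi$ has countable range and satisfies $\|h(x)-g(x)\|_2\le a(x)$.

If $\|x'-x\|<2\epsilon$, then $\|\pi(x')-x\|<3\epsilon$. By comparing volumes, at most $7^d$ net points are this close to $x$. So $h$ takes at most $7^d$ values on the open ball of radius $2\epsilon$ around $x$.

*Step 2: Centers.* For $z\in\mathbb{R}^r$, define
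$$R(z):=\min\big\{t\ge0:\ P\{x:\|h(x)-z\|_2\le t\}\ge\mu\big\}.$$
The function $R$ is 1-Lipschitz. Under the law of $h(x)$, the closed ball of radius $R(z)$ around $z$ has mass at least $\mu$, and the open ball has mass at most $\mu$.

Given a finite subset of the range of $h$, repeatedly select a remaining point with the smallest $R$, and delete every point whose closed ball meets the selected ball. The selected balls are disjoint, so there are at most $2K$ of them. Each deleted point $z$ is within $2R(z)$ of a selected point.

Now exhaust the range of $h$ by increasing finite sets. Pass to a subsequence along which the number of centers is constant and each center either converges or tends to infinity. The finite limits $z_1,\dots,z_m$ satisfy
$$\min_k\|h(x)-z_k\|_2\le2R(h(x))\quad\text{for all }x.$$

Let $F:=\{x:R(h(x))>D_0\,a(x)\}$. For $x\notin F$, we get $\min_k\|g(x)-z_k\|_2\le(2D_0+1)a(x)$. It remains to show that $(1-\eta)P(F)\le\mathrm{Frag}(K)$.

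*Step 3: A kernel with variable bandwidth.* The function $R$ is positive on $h(F)$. For $z,z'\in h(F)$, write $R=R(z)$, $R'=R(z')$ and $\Delta=\|z-z'\|_2$, and set
$$\kappa(z,z'):=\frac{2RR'}{R^2+R'^2+\Delta^2}=2\int_0^\infty\big(Re^{-tR^2}\big)\big(R'e^{-tR'^2}\big)e^{-t\Delta^2}\,dt .$$
Gaussian kernels are positive semidefinite, so $\kappa$ is too, and $\kappa(z,z)=1$. If $\Delta\ge R$, then
$$\kappa(z,z')\le\frac{2RR'}{2R^2+R'^2}\le\frac1{\sqrt2}. \tag{7}$$

Next let $z=h(x)$ and $z'=h(x')$, where $x,x'\in F$ and $\|x-x'\|<2\epsilon$. The midpoint of $x$ and $x'$ lies in both attack balls, so $\|g(x)-g(x')\|_2\le a(x)+a(x')$. Using $|R-R'|\le\Delta$, we obtain
$$\Delta\le2a(x)+2a(x')\le\frac{2(R+R')}{D_0}\le\frac{4\min\{R,R'\}+2\Delta}{D_0}.$$
Hence $\Delta\le\theta\min\{R,R'\}$, and therefore
$$\frac1{\kappa(z,z')}=1+\frac{(R-R')^2+\Delta^2}{2RR'}\le1+\theta^2. \tag{8}$$

*Step 4: Clustering.* Color $h(F)$ as in Lemma 1, and give each $x\in F$ the color of $h(x)$. Call $x\in F$ *good* if

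- (i) every $x'\in F$ with $\|x'-x\|<2\epsilon$ has the color of $x$, and
- (ii) the points of $F$ with the color of $x$ have mass at most $2\mu$.

These conditions are jointly measurable in $x$ and the coloring, because $h$ has countable range and each set $\{x:\mathrm{dist}(x,F\cap h^{-1}(z))<2\epsilon\}$ is open.

Fix $x\in F$. By Step 1, (8) and Lemma 1(2), condition (i) fails with probability at most $2(e^{0.22\eta}-1)\le\eta/2$.

For (ii), the points $x'$ with $\|h(x')-h(x)\|_2<R(h(x))$ have mass at most $\mu$. By (7) and Lemma 1(1), each other point of $F$ shares the color of $x$ with probability at most $e^{-\tau^2/12}=\eta\mu/2$. By Markov's inequality, (ii) fails with probability at most $\eta/2$.

By Fubini's theorem, there is a coloring in which the good points have mass at least $(1-\eta)P(F)$. Group the good points by color. By (i), different groups are at distance at least $2\epsilon$. By (ii), each group has mass at most $1/K$. Every finite family of groups is thus admissible in Definition 1, which gives $(1-\eta)P(F)\le\mathrm{Frag}(K)$. $\square$

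### A.2 Proof of Theorem 2

First assume that $a>0$ everywhere. Take the centers of Theorem 1, let $z_{k(x)}$ be the first center nearest to $g(x)$, and put
$$E:=\{x:\|g(x)-z_{k(x)}\|_2\le D\,a(x)\},\qquad H_W(x,y):=\mathbf 1_E(x)\,\psi\Big(\frac{M_W(x,y)}{\gamma\,a(x)}-\frac\lambda\gamma\Big).$$
Then $\mathbb{E}H_W\le\mathrm{Cert}_\lambda(W)$, and $\widehat{\mathrm{Cert}}_{\lambda+\gamma}(W)$ is at most the sample mean of $H_W+\mathbf 1_{E^c}$. By symmetrization, the expected supremum in the theorem is at most
$$P(E^c)+\frac2n\,\mathbb{E}\sup_W\sum_{i=1}^n\sigma_iH_W(x_i,y_i). \tag{9}$$
Theorem 1 bounds the first term.

For the second term, condition on the sample and consider the $n_y$ points of $E$ with label $y$. On these points, $H_W$ is a minimum of $c-1$ functions of the form
$$\psi\Big(\frac{b_{k(x_i)}}{\gamma a(x_i)}-\frac\lambda\gamma+\langle w,u_i\rangle\Big),\qquad u_i:=\frac{g(x_i)-z_{k(x_i)}}{\gamma a(x_i)}.$$
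Here $w$ is a normalized difference of rows of $W$, or zero, and $b_k=\langle w,z_k\rangle$. Since $\|u_i\|_2\le D/\gamma$, Lemma 2 bounds the Rademacher average of this class by $C(\sqrt K+D/\gamma)\sqrt{n_y}$.

The Rademacher average of a minimum of classes is at most the sum of their averages. This follows from $2\min\{u,v\}=u+v-|u-v|$ and the contraction inequality. Summing over labels and using $\sum_y\sqrt{n_y}\le\sqrt{cn}$ bounds the second term of (9) by $Cc^{3/2}(\sqrt K+D/\gamma)/\sqrt n$.

For general $a$, apply this argument to $a+1/l$ and let $l\to\infty$. The replacement can only decrease $\mathrm{Cert}_\lambda(W)$. For each sample and each $W$, it eventually leaves $\widehat{\mathrm{Cert}}_{\lambda+\gamma}(W)$ unchanged, because the defining inequality is strict. The original supremum is therefore at most the lower limit of the modified suprema, and Fatou's lemma gives the bound.

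Finally, changing one example changes the supremum by at most $1/n$. McDiarmid's inequality gives the probability statement. $\square$

### A.3 Proof of Theorem 3

We identify the two labels with $\pm1$ and the head with $w=W_1-W_2$.

*Part 1, upper bound.* Apply Theorem 2 and (4) with $\lambda=\gamma=1$, $K=\eta^2n/C$, and $\eta/4$ in place of $\eta$. The first term is at most $\mathrm{Frag}(K)+\eta/3$. The term containing $\sqrt{K/n}$ is at most $\eta/3$ for large $C$. The last term is $O(\eta^{-1}\sqrt{d\log n/n})$. It is at most $\eta/3$ when $n\ge C\eta^{-4}d\log(d/\eta)$ and $C$ is large.

*Part 1, lower bound.* Let $A_1,\dots,A_m$ be a separated clustering with masses at most $1/K$. Let $g$ be the one-hot encoding of the partition formed by $A_1^\epsilon,\dots,A_m^\epsilon$ and the rest of the space. Then $a=0$ on every $A_k$. Let all labels be $+1$.

Give weight $+1$ to the coordinate of $A_k^\epsilon$ if $A_k$ contains a training point, and weight $-1$ to all other coordinates. Every training point in a cluster is certified at every level. Each cluster contains a training point with probability at most $n/K$, so the expected clean accuracy is at most $(n/K)\sum_kP(A_k^\epsilon)\le n/K$. Taking the supremum over clusterings gives
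$$\Gamma_n\ge\mathrm{Frag}(K)-n/K. \tag{10}$$
Now choose $K=n/\eta$.

*Part 2, the case $K\ge d\log K$.* Let $P$ be uniform on $m=\lceil K\rceil-1$ points at pairwise distance at least $2\epsilon$. Then $\mathrm{Frag}(K)=0$ and $\mathrm{Frag}(m)=1$. By (10), $\Gamma_n\ge1-n/m\ge0.4$ for $n\le2K/C$.

*Part 2, the case $K<d\log K$.* Here $d>K/\log K\ge\log K$, so $d$ is large. Let $P=N(0,I_d)$ and $\epsilon=5/t_K$. For large $K$ we have $t_K\ge\sqrt{\log K}$, and (3) gives $\mathrm{Frag}(K)\le0.01$.

Use the representation $q$, with labels that are uniform signs independent of the inputs. Every head has robust accuracy at most $1/2$. Take $w=\sum_jy_jq(x_j)$. Then
$$y_i\langle w,q(x_i)\rangle=\|q(x_i)\|_2^2+N_i,\qquad N_i:=\sum_{j\ne i}y_iy_j\langle q(x_i),q(x_j)\rangle .$$
Lemma 3 gives $\mathbb{E}\|w\|_2^2\le nd^2$ and $\mathbb{E}N_i^2\le nd^2$. So for each $i$, with probability at least $0.97$,
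$$\|w\|_2\le10d\sqrt n,\qquad|N_i|\le10d\sqrt n,\qquad\|q(x_i)\|_2^2\ge d^2/9 .$$

We have $n\le2d\log K/C\le2d^2/C$. For large $C$, the normalized margin on this event is therefore at least
$$\frac{d}{100\sqrt n}>\frac{20\sqrt d}{t_K}=4\epsilon\sqrt d\ge2a(x_i).$$
Hence $\mathbb{E}\,\widehat{\mathrm{Cert}}_2(w)\ge0.97$, and $\Gamma_n\ge0.4$. $\square$

### A.4 Proof of Theorem 4

*Part 1.* Arrange $w$ as a strictly upper triangular matrix $A$, so that $\langle w,q(x)\rangle=s(x)^\top As(x)$. The matrix $A$ is a conditional expectation of a $d\times d$ standard Gaussian matrix, so $\mathbb{E}\|A\|_{\mathrm{op}}\le2\sqrt d$. An attack changes the score by at most $2\epsilon\sqrt d\,\|A\|_{\mathrm{op}}$, whose mean is at most $4\epsilon d=o(d)$.

Given $x$, the clean score is a centered Gaussian with standard deviation $\|q(x)\|_2$. By Lemma 3, this is at least $d/3$ with probability $1-o(1)$. Thus, with probability $1-o(1)$, no attack changes the sign of the score.

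*Part 2.* Fix $g$, and draw $n=\lceil d^{3/2}\rceil$ examples labeled by $y_w$. Let $\hat W$ be a head on $g$ that maximizes $\widehat{\mathrm{Cert}}_1$. Certification is an open condition on the head, so we may take the first maximizer in a fixed enumeration of rational heads.

Apply Theorem 2 with $K=d$, $\eta=1/2$, $\lambda=0$ and $\gamma=1$. By (3) and the assumptions on $\epsilon$, we have $\mathrm{Frag}(d)\to0$. Also $d\log d/n\to0$. Uniformly in $g$ and $w$, with expectations over the sample,
$$\mathbb{E}\,\mathrm{Cert}_0(\hat W)\ge\mathbb{E}\,\widehat{\mathrm{Cert}}_1(\hat W)-o(1)\ge\sup_W\mathrm{Cert}_1(W)-o(1). \tag{11}$$

Let $\Pi$ be the orthogonal projection onto the span of $q(x_1),\dots,q(x_n)$. The head $\hat W$ depends on $w$ only through $\Pi w$. For a fresh input $x$, write
$$\langle w,q(x)\rangle=\langle\Pi w,q(x)\rangle+\langle(I-\Pi)w,q(x)\rangle .$$
By Lemma 3, the first term has second moment $\mathbb{E}\|\Pi q(x)\|_2^2\le n=o(d^2)$.

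Given all the inputs and $\Pi w$, the second term is a centered Gaussian with variance $\|q(x)\|_2^2-\|\Pi q(x)\|_2^2$. This variance is at least $d^2/10$ with probability $1-o(1)$. So with probability $1-o(1)$, the label $y_w(x)$ equals the sign of the second term. Whenever the variance is positive, this sign is a fair coin independent of the prediction of $\hat W$.

Consequently $\mathbb{E}_w\mathbb{E}\,\mathrm{Cert}_0(\hat W)\le1/2+o(1)$. Averaging (11) over $w$ completes the proof. $\square$
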